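# Complete Identification In Path Dependent Structural Equation Models With Persistent Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In a path dependent structural equation model (PDSEM), a system moves through a diagram of states, each transition has its own causal graph, and interventions can change which transitions occur. The identification theorem of Srinivasan et al. (2020) forbids hidden variables from affecting the next step, and concerns only the law of the entire trajectory. We lift both restrictions. For arbitrary hidden structure, arbitrary outcomes and any prescribed finite state spaces, we give a decidable graphical condition that is necessary and sufficient for identification from finite follow-up. The condition remains necessary under unlimited follow-up if every cycle of the state diagram has a transition that carries at most one hidden variable. Here "one" cannot be replaced by "two". We also characterize identification of summaries that average over paths, including the mean duration of the process.

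## 1 Introduction

A patient passing through a hospital, or a surgery passing through its phases, visits qualitatively different stages in an order that is not fixed beforehand. Srinivasan et al. (2020) introduced PDSEMs for such systems. Their main identification result (Lemma 3 there) says that the counterfactual law of the trajectory is identified exactly when, in each transition graph, the districts left after deleting the treatments are intrinsic.

This result has two limits. First, no transition may depend on a hidden variable of the preceding step. That excludes the unrecorded frailty of a patient or fatigue of a surgeon. Second, the condition is necessary only for the joint law of all untreated variables. A summary such as the mean length of a surgery, which is the target in their application, can be identified when that law is not.

Earlier theory does not close these gaps. In a single finite graph, identification is characterized by hedges (Shpitser and Pearl, 2006; see also Huang and Valtorta, 2006). The counterexamples in that theory choose a separate mechanism at each vertex. A PDSEM reuses its mechanisms, and a counterexample must match the observed law on infinitely many paths at once. Blondel et al. (2017) treat dynamic networks with a single transition graph. Jahn et al. (2025) bound the part of such a network that must be searched for a hedge, but let mechanisms vary over time. Rabel and Runge (2026) give sound methods for repeated mechanisms and leave general completeness open. Finally, a PDSEM has context-specific structure. General procedures for such structure are not known to be complete (Tikka et al., 2019; Chen and Darwiche, 2025), and the complete procedure of Mokhtarian et al. (2022) needs context variables without parents.

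In this paper, we give a complete criterion for PDSEMs whose hidden variables persist over time (Theorem 1). We then treat mean durations and costs (Theorem 2), all rational functions of finitely many interventional probabilities (Theorem 3), and expectations over an unbounded horizon (Theorem 4). The main tool is a perturbation that changes a chosen interventional kernel and leaves the observed law *exactly* unchanged. It works even when the variables are binary and unboundedly many hedges overlap and share mechanisms.

Several ingredients are borrowed. Lemma 1 adapts the procedure of Tian and Pearl (2002). Parity along a spanning tree comes from Shpitser and Pearl (2006), and perturbation around the uniform law from Evans (2018). Learning each district wherever it happens to be identifiable is the principle behind transportability (Bareinboim and Pearl, 2014), and is also used by Rabel and Runge (2026).

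## 2 Background

### 2.1 PDSEMs With Hidden Variables

A PDSEM has $m$ states, including an initial state $s^1$ and an absorbing state $s^*$, and a set of allowed transitions $(i,j)$ with $s^i\ne s^*$. Every state lies on a route from $s^1$ to $s^*$. We treat the initial network as one more transition $e_1$, which enters $s^1$ from a dummy state with no variables.

State $s^j$ has observed variables $\mathbf V_j$ and hidden variables $\mathbf H_j$. If two or more transitions leave it, $\mathbf V_j$ contains a *selector*, whose value is the next transition. Each transition $e=(i,j)$ has a conditional DAG $\mathcal G_e$ on $\mathbf V_j\cup\mathbf H_j$ given $\mathbf V_i\cup\mathbf H_i$, in which selectors have no children. We say that $e$ *carries* the members of $\mathbf H_i$ that have a child in $\mathcal G_e$. Srinivasan et al. assume that nothing is carried. The process stops after generating the variables of $s^*$. Its *duration* $T$ is the number of transitions taken.

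Every observed variable $v$ has a prescribed finite state space with at least two values. We write $u_v$ for the reciprocal of its size. A *model* consists of finite state spaces for the hidden variables and a conditional probability table $k_v$ for each random vertex of each $\mathcal G_e$. The same tables are used whenever $e$ is taken. Tables of observed variables are strictly positive. Hence $T$ has a geometrically decaying tail under every intervention on non-selectors.

### 2.2 Unrolled Graphs And Kernels

A *path* is a sequence $w=(e_1,\dots,e_n)$ of consecutive transitions beginning with the initial one. It is *complete* if it ends in $s^*$. Joining its graphs gives a DAG with slices $1,\dots,n$ and observed vertices $\mathbf V_w$. A *hidden ancestor* of $v$ is a hidden vertex with a directed path to $v$ whose interior is hidden. Let $\operatorname{pa}(v)$ be the set of observed vertices with such a path.

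The mixed graph $\mathcal G_w$ on $\mathbf V_w$ has three kinds of edges:

- $z\leftrightarrow v$, if $z$ and $v$ share a hidden ancestor;
- $z\to v$, if $z\in\operatorname{pa}(v)$;
- a directed *control edge* from each selector to every vertex in a later slice.

Control edges count when we speak of children and ancestors, but do not contribute to $\operatorname{pa}(v)$. A nonempty set is *connected* if its induced bidirected graph is connected. The *districts* of a set $R$ are its maximal connected subsets. A *sink* of $R$ is a member with no child in $R$.

A *configuration* $x$ assigns values to $\mathbf V_w$, with the selector in each slice $t<n$ *pinned* to $e_{t+1}$. For $R\subseteq\mathbf V_w$, define the kernel

$$Q_w[R](x)=E_x\prod_{v\in R}k_v .$$

Here observed arguments are set to $x$, and $E_x$ averages over the hidden variables, generated with their observed parents held at $x$. The kernel depends only on the prefix of $w$ that ends at the last slice of $R$. We regard it as a function on configurations of that prefix, so a sink of $R$ is never pinned. Distinct districts have disjoint hidden ancestors, and the value of a sink enters only its own table. Therefore

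$$Q[R]=\prod_{D\text{ district of }R}Q[D],\qquad \sum_{x_v}Q[R]=Q[R\setminus v]\quad\text{for a sink }v\text{ of }R. \tag{1}$$

The probability that the process begins with $w$ and $x$ is $p_w(x)=Q_w[\mathbf V_w](x)$.

A *hedge* over a connected set $C$ is a connected set $F\supsetneq C$ in which every vertex of $F\setminus C$ has a child in $F$. We call $C$ *intrinsic* if it has no hedge. This agrees with the notion in Richardson et al. (2023).

### 2.3 Interventions And Identification

Each state has a set $\mathbf A_j$ of observed non-selectors, called treatments, which are set to values $\mathbf a_j$ at every visit. Write $\mathbf A_w$ for the treatments along $w$. Under this intervention, the probability of $w$ and $x$ is $Q_w[\mathbf V_w\setminus\mathbf A_w](x)$, evaluated at $\mathbf a$.

A quantity is *identified* if any two models with the same $p_w$ for all $w$ give it the same value. It is *identified from finite follow-up* if there is an $N$ such that agreement on paths of length at most $N$ suffices.

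## 3 Identification With Persistent Hidden Variables

### 3.1 A Simple PDSEM

Suppose that a parentless selector in $s^1$ sends the process to $s^2$, either directly or through $s^3$. State $s^2$ has hidden variables $H,H'$. The direct transition contains the edge $H\to H'$, and the other transition generates them independently. The final transition, from $s^2$ to $s^*$, has observed variables $Z,A,Y$, a hidden variable $U$, and edges

$$H'\to Z\leftarrow U\to Y,\qquad H\to A,\qquad Z\to A\to Y .$$

On the direct path, $\{Z,A,Y\}$ is a hedge over $\{Y\}$, so the usual identification algorithm fails. Yet $Q[Y]=\sum_u p(u)k_Y(y\mid a,u)$ involves only the final transition. On the indirect path it is identified by adjustment for $Z$, and it is therefore identified on both paths. Thus the unrolled graphs cannot be examined one at a time.

### 3.2 Arbitrary PDSEMs

Let $C$ be connected in $\mathcal G_w$. Its *window* runs from the earliest slice containing a member of $C$, or a hidden ancestor of one, to the last slice of $C$. Its *pattern* is the word of transitions in the window, with the members of $C$ marked.

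Wherever this word occurs in a path, the marked vertices form a connected set with the same pattern, called a *copy*. All copies have the same kernel, because they and their hidden ancestors use the same tables. A pattern is *visible* if at least one copy, in at least one path, is intrinsic.

For unlimited follow-up we use the following assumption.

**Assumption 1 (bottleneck).** *Every directed cycle of the state diagram contains a transition that carries at most one hidden variable.*

The carried variable may have any finite state space, and the other transitions are unrestricted. The assumption covers a lasting latent trait, a latent Markov chain that interacts with all observed variables, and every acyclic state diagram.

Fix outcome sets $\mathbf Y_j\subseteq\mathbf V_j\setminus\mathbf A_j$ of non-selectors, possibly empty. Let $\mathbf Y_w$ consist of the outcomes and all selectors along $w$. Let $\mathbf Y_w^*$ consist of $\mathbf Y_w$ and its ancestors along directed paths that avoid $\mathbf A_w$. Write $p_w(\mathbf Y(\mathbf a))$ for the interventional probability that the process begins with $w$ and that $\mathbf Y_w$ takes given values. Summing out sinks with (1) gives

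$$p_w(\mathbf Y(\mathbf a))=\sum_{\mathbf Y^*_w\setminus\mathbf Y_w}Q_w[\mathbf Y^*_w]\Big|_{\mathbf a}=\sum_{\mathbf Y^*_w\setminus\mathbf Y_w}\ \prod_{D\text{ district of }\mathbf Y^*_w}Q[D]\Big|_{\mathbf a}. \tag{2}$$

**Theorem 1.** *For any PDSEM, any prescribed state spaces, any treatment values and any path $w$, the following are equivalent.*

1. *Every district of $\mathbf Y^*_w$ has a visible pattern.*
2. *The function $p_w(\mathbf Y(\mathbf a))$ is identified from finite follow-up.*

*When they hold, (2) is an identifying formula, with each $Q[D]$ computed at an intrinsic copy. Under Assumption 1, they are also equivalent to:*

3. *The function $p_w(\mathbf Y(\mathbf a))$ is identified.*

*In particular, under Assumption 1, the joint interventional law of the path and outcomes is identified if and only if condition 1 holds for every $w$. Whether condition 1 holds for every $w$ is decidable in any PDSEM.*

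If nothing is carried, a pattern is a connected set in a single transition graph, and it is visible exactly when it is intrinsic there. Taking all untreated variables as outcomes then recovers Lemma 3 of Srinivasan et al. for positive models on finite state spaces. All proofs are in the Appendix.

## 4 Summaries That Average Over Paths

### 4.1 Mean Duration

A mean duration sums infinitely many path probabilities that share parameters, so unidentified terms might cancel. They do cancel if all complete paths have the same length. The next result shows that a condition on the state diagram rules this out.

Give each transition a real cost $c(e)$. For a Markov chain $\pi$ with positive probabilities on the allowed transitions, let $W_\pi(e)$ be the expected cost from $e$ onward, including $e$. Call $c$ *sensitive* if, for each state with a selector, some $\pi$ makes $W_\pi$ nonconstant on the transitions leaving that state.

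The duration corresponds to $c\equiv1$. It is sensitive if every state with a selector has a self-loop or a transition to $s^*$. Indeed, $W_\pi$ at a self-loop exceeds its average over outgoing transitions by one, and $W_\pi(e)=1$ only when $e$ enters $s^*$. Both state diagrams in Srinivasan et al. have this property.

**Theorem 2.** *Suppose that Assumption 1 holds and $c$ is sensitive. The following are equivalent.*

1. *The mean total cost under the intervention is identified for every choice of finite state spaces for the untreated non-selectors.*
2. *The interventional law of the path is identified.*
3. *With all $\mathbf Y_j$ empty, every district of every $\mathbf Y_w^*$ has a visible pattern.*

### 4.2 Rational Estimands

Let $C$ be a pattern with sink set $Z$. Let $\mathcal L_C$ be the space of functions of the unpinned variables in $C\cup\operatorname{pa}(C)$ that sum to zero over each sink. Define

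$$\theta_C=\prod_{v\in Z}\Big(I-u_v\sum_{x_v}\Big)Q[C]=\sum_{B\subseteq Z}(-1)^{|B|}\Big(\prod_{v\in B}u_v\Big)Q[C\setminus B]\ \in\mathcal L_C. \tag{3}$$

These are centered analogues of the nested Markov parameters of Evans and Richardson (2019), defined also for sets that are not intrinsic. By (1), (3) and induction on $|R|$, every entry of $Q_w[R]$ is a fixed polynomial in the coordinates $\theta_C$ of the patterns occurring in $w$.

A *rational estimand* is a ratio of polynomials in finitely many kernel entries, whose denominator vanishes in no model. Examples are $p(T(\mathbf a)\le n)$, hazard ratios between two interventions, and finite-horizon conditional means. Write such an estimand as a rational function $\Psi(\theta)$ in lowest terms.

**Theorem 3.** *In any PDSEM, a rational estimand is identified from finite follow-up if and only if $\Psi$ involves only coordinates of visible patterns. Under Assumption 1, the same condition characterizes identification.*

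The proof shows that failure is typical. It occurs at every model where $\Psi$ has a nonzero partial derivative in a coordinate that is not visible.

### 4.3 Unbounded Horizons

Now let $\psi$ be a polynomial in finitely many interventional expectations. Each may be the expectation of any function of the observed trajectory that is bounded in absolute value by a polynomial in $T$. This includes the probability of any event.

At each state with a selector, choose a *default* transition that begins a shortest route to $s^*$. Given a model $M$, let $M_\beta$ replace each selector table $k$ by $\beta k+(1-\beta)\delta_{\rm default}$. We show in the Appendix that, near $\beta=0$,

$$\psi(M_\beta)=\sum_{r\ge0}\psi_r(\theta(M))\,\beta^r,$$

where each $\psi_r$ is a polynomial obtained from finitely many paths.

**Theorem 4.** *Suppose that Assumption 1 holds, and that in no $\mathcal G_w$ does a selector share a district with a vertex in a later slice. Then $\psi$ is identified if and only if every $\psi_r$ involves only coordinates of visible patterns.*

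Both hypotheses hold automatically when nothing is carried.

## 5 The Bottleneck Cannot Be Widened

Consider two states, with transitions $s^1\to s^1$ and $s^1\to s^*$. All hidden variables and the selector are parentless. State $s^1$ has observed variables $Z,Z'$ and hidden variables $G,H,H'$.

- Initially, $Z_1$ has parents $G_1,H_1$, and $Z_1'$ has parents $G_1,H_1'$.
- On the self-loop, $Z_t$ has parents $Z_{t-1},H_{t-1},H_t$, and likewise with primes.
- In the final transition, after $n$ visits to $s^1$, an observed $A$ has parents $Z_n,Z_n',H_n$, and an observed $Y$ has parents $A,H_n'$.

No transition carries more than two hidden variables.

**Proposition 1.** *In this PDSEM, the pattern of $\{Y\}$ for $n\ge2$ is not visible, but its kernel $p(Y(a)\mid T=3)$ is identified.*

Thus conditions 2 and 3 of Theorem 1 can differ as soon as a cycle carries two hidden variables.

## 6 Conclusions

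We have characterized identification from finite follow-up in PDSEMs with arbitrary hidden structure, and identification from the full observed law under a bottleneck condition. The results assume finite state spaces, positive observed mechanisms and observed selectors. We do not characterize identification from unlimited follow-up when the bottleneck condition fails. Proposition 1 shows that such a characterization must account for limits along increasingly long paths.

# Appendix

## A Graph Preliminaries

We first check that the usual identification procedure never sums over a pinned selector.

**Lemma 1.** *If $C$ is intrinsic in $\mathcal G_w$, then $Q[C]$ is a rational function of the laws $p_{w'}$, for prefixes $w'$ of $w$.*

*Proof.* Order $\mathbf V_w$ topologically, slice by slice. Call $R$ *known* if $Q[R_{\le v}]$ is such a function for every $v\in R$. The set $\mathbf V_w$ is known: take the prefix ending at the slice of $v$, and sum out the later vertices of that slice.

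If $R$ is known and $D$ is a district of $R$, then (1) gives

$$Q[D_{\le v}]/Q[D_{<v}]=Q[R_{\le v}]/Q[R_{<v}]\qquad(v\in D),$$

so $D$ is known. If $z$ is a sink of $R$, it is a sink of every $R_{\le v}$ that contains it, and is unpinned there. So $R\setminus z$ is known.

Start from $R=\mathbf V_w$, and suppose $R\supsetneq C$. If $R$ is disconnected, pass to the district containing $C$. Otherwise, since $R$ is not a hedge, it has a sink outside $C$, which we delete. This process ends at $C$. $\square$

A hedge *fits from slice $r$* if it is connected by bidirected edges that have common hidden ancestors in slices $\ge r$. Its vertices then lie between slice $r$ and the last slice of $C$. The existence of such a hedge depends only on the transitions in these slices.

Let the window of $C$ begin at $t_0$. The *depth* of $C$ is the least $\ell\ge0$ such that some hedge fits from slice $t_0-\ell$. It is infinite if $C$ is intrinsic, and less than $t_0$ otherwise.

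**Lemma 2.** *Under Assumption 1, every finite depth is at most $m$.*

*Proof.* We may assume $t_0>m$. The transitions $e_{t_0-m+1},\dots,e_{t_0}$ contain a cycle, so one of them, $e_r$, carries at most one hidden variable. Let $F$ be a hedge over $C$, and let $F'$ be its part in slices $\ge r$.

Some vertex of $F\setminus C$ shares a hidden ancestor with a member of $C$, and so lies in a slice $\ge t_0$. Thus $F'\supsetneq C$. Every vertex of $F'\setminus C$ has a child in $F'$.

Any vertex of $F'$ with a hidden ancestor before slice $r$ has the carried variable as a hidden ancestor. Take a bidirected path in $F$ between two vertices of $F'$. Call an edge *old* if its endpoints have no common hidden ancestor in slices $\ge r$. If there are old edges, the start of the first and the end of the last both lie in $F'$ and have the carried variable as a hidden ancestor. Replace the stretch between them by a single edge. This shows that $F'$ is a hedge that fits from slice $r-1\ge t_0-m$. $\square$

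## B Perturbing A Model

A *product function* on a pattern $C$ has the form

$$f=\prod_{v\in C}\phi_v(x_v,x_{\operatorname{pa}(v)}),$$

where each $\phi_v$ sums to zero over the whole state space of $v$. For a copy $B$, let $f_B$ denote $f$ evaluated on that copy.

**Lemma 3.** *Let $M$ be a model with kernels $Q$.*

*(a) Let $f^1,\dots,f^q$ be product functions on patterns $C_1,\dots,C_q$, not necessarily distinct. For all sufficiently small $\lambda\in\mathbb R^q$, some model has, for all $w$ and $R$, the kernels*

$$Q^\lambda_w[R]=\sum_{\mathcal B}Q_w\Big[R\setminus\bigcup_{(B,i)\in\mathcal B}B\Big]\prod_{(B,i)\in\mathcal B}\lambda_if^i_B. \tag{4}$$

*Here $\mathcal B$ ranges over families of pairs $(B,i)$, possibly empty, in which $B\subseteq R$ is a copy of $C_i$ and the sets $B$ are pairwise disjoint.*

*(b) Let $f$ be a product function on $C$, and let $L\ge0$ be an integer. One can assign a hedge $F(B)$ to each copy $B$ of depth at most $L$ so that the following holds. Call $B$ masked in $R$ if its depth is at most $L$ and $F(B)\subseteq R$. For all sufficiently small $\epsilon$, some model has, for all $w$ and $R$, the kernels*

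$$Q^\epsilon_w[R]=\sum_{\mathcal B}Q_w\Big[R\setminus\bigcup_{B\in\mathcal B}B\Big]\prod_{B\in\mathcal B}\epsilon f_B. \tag{5}$$

*Here $\mathcal B$ ranges over families of pairwise disjoint copies of $C$ in $R$ that are not masked in $R$. The assignment depends only on $C$, $L$ and the path up to the last slice of $B$.*

*Proof.* We first build a device common to both parts.

*Templates.* A template consists of:

- a word of consecutive transitions;
- a marked set of observed vertices, with a spanning tree of bidirected edges;
- for each tree edge, a common hidden ancestor of its endpoints within the word.

The last slice must contain a marked vertex. The first must contain a marked vertex or a hidden ancestor of one. Every pattern yields a template. A *placement* is an occurrence of the template's word in a path. Fix finitely many templates, each with a real *strength*.

*Records.* Keep the original component of every hidden variable, and add a record. The record lists the current transition, the values of the observed parents, and a fresh independent uniform sign for each tree edge of each template. It also includes the records of the hidden parents, dropping entries older than the length of the longest template. The enlarged state spaces are finite, and their tables depend only on the current transition.

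*Gates.* A *role* is a pair $(\tau,v)$, with $v$ marked in template $\tau$. It belongs to the table of $v$ in the transition that generates $v$ in $\tau$. Its *span* is the smallest interval of slices containing $v$ and its hidden ancestors within the word.

A variable can test whether the actual path agrees with $\tau$ on this span. It follows a hidden directed path of $\tau$ backward from $v$ to the beginning of the span, comparing recorded transitions with the word. As long as they agree, the next hidden vertex really is a parent, so its record is available. If the test succeeds, the variable can read the records of all hidden ancestors of $v$ within the word.

The *gate* $\gamma_{\tau,v}$ is zero if the test fails. Otherwise, it is a coefficient times the product of the signs of the tree edges at $v$, each read from the chosen common ancestor. The coefficients in one template have equal absolute values and multiply to its strength.

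Gates have the following property.

> $(*)$ Take a set of pairs (vertex of the path, role). The expected product of their gates is zero unless the pairs form a union of complete placements. In that case it is the product of the strengths of these placements.

To see this, group the pairs by template and time offset. Different groups use different signs. Within a group, the sign of a tree edge is used only by its two endpoints. A nonzero expectation therefore requires each nonempty group to contain all roles of its template, with all tests successful. Spans of neighbors in the tree overlap, so the spans cover the word, and the group is a placement. Conversely, in a placement all tests succeed and each sign occurs twice. The signs are independent of the original hidden components.

*Part (a).* Use one template of strength $\lambda_i$ for each $i$. Replace each observed table by

$$\tilde k_v=k_v+\sum_{\text{roles of }v}\gamma\,\phi, \tag{6}$$

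where $\phi$ is the corresponding factor of the product function. This sums to one, and is positive for small $\lambda$. In the expansion of $\prod_{v\in R}\tilde k_v$, each vertex uses at most one role. So $(*)$ gives (4).

*Part (b).* Call a word *critical* if it extends the word of $C$ backward by at most $L$ transitions, some hedge over $C$ fits from its first slice, and no shorter such suffix has this property. Choose one such hedge $F$ for each critical word. A copy of depth at most $L$ lies at the end of exactly one critical word, and a deeper copy at the end of none. This defines $F(B)$.

Use one template for $C$, of strength $\epsilon$. In addition, use a template of strength $-\epsilon$ for each critical word and each assignment $j$ of values to $F\setminus C$. Its marked set is $F$. Selectors in $F\setminus C$ have children, so they precede the last slice, and we require $j$ to give them their pinned values. The requirement on the first slice holds by minimality of the critical word. In these hedge templates, multiply the gate of each vertex $v$ by

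$$\prod_{z\in\operatorname{pa}(v)\cap(F\setminus C)}\mathbb 1\{x_z=j_z\}.$$

These values can be read when the test succeeds.

Call the roles at vertices of $C$ *inner*, in all templates, and the roles at $F\setminus C$ *outer*. Define $\tilde k_v$ by (6), using only inner roles. For each value $b$ of $v$, fix another value $b'$, and define an operator on functions of $x_v$ by

$$(\Lambda_bk)(x_v)=k(b)\big(\mathbb 1\{x_v=b\}-\mathbb 1\{x_v=b'\}\big).$$

The new table is

$$k'_v=\prod_{\text{outer roles of }v}(I+\gamma\Lambda_{j_v})\ \tilde k_v,$$

with the operators in any fixed order. Each $\Lambda_bk$ sums to zero, and the gates of $v$ do not depend on $x_v$. Hence $k'_v$ sums to one. It is positive for small $\epsilon$.

Expand $\prod_{v\in R}k'_v$ and apply $(*)$. The surviving terms are collections of placements in $R$ whose copies of $C$ are pairwise disjoint. Their outer vertices may overlap each other, and other copies of $C$, in any way.

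Suppose that a vertex $z$ has outer roles with values $b_1,\dots,b_r$ in such a term. The term then contains every factor $\mathbb 1\{x_z=b_i\}$. For a non-selector, the factor is supplied by a child in the corresponding hedge. For a selector, it equals one by pinning. For every function $k$,

$$\prod_i\mathbb 1\{x_z=b_i\}\,(\Lambda_{b_1}\cdots\Lambda_{b_r}k)(x_z)=\prod_i\mathbb 1\{x_z=b_i\}\,k(x_z),$$

because $(\Lambda_bk)(b)=k(b)$. So all the operators can be erased from the term.

It follows that, for a fixed disjoint family $\mathcal B$, the vertices outside $\bigcup\mathcal B$ contribute $Q_w[R\setminus\bigcup\mathcal B]$, and templates are chosen independently for the members of $\mathcal B$. An unmasked copy contributes $\epsilon f_B$. A masked copy contributes

$$\epsilon f_B-\epsilon f_B\sum_j\mathbb 1\{x_{F(B)\setminus B}=j\}=0 .$$

This proves (5). $\square$

**Corollary 1.** *Let $C$ be a pattern that is not visible. With $L=N$, the perturbation (5) preserves $p_w$ for all paths of length at most $N$. Under Assumption 1, with $L=m$, it preserves every $p_w$.*

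*Proof.* Every copy in the paths concerned has depth at most $L$, by the definition of depth or by Lemma 2. It is therefore masked in $\mathbf V_w$, and only the empty family remains in (5). $\square$

## C Proofs

### Proof of Theorem 1

Lemma 1 and (2) show that condition 1 implies condition 2, which implies condition 3.

Suppose that a district $D$ of $\mathbf Y^*_w$ has a pattern that is not visible. For each observed non-selector $z$ of each state, fix a reference value $y_z$, using the treatment value when $z$ is a treatment. For each observed variable $v$ of each state, fix a function $d_v$ that sums to zero and vanishes nowhere. Put

$$\phi_v=d_v(x_v)\prod_{z\in\operatorname{pa}(v)}\mathbb 1\{x_z=y_z\}.$$

This function depends only on the pattern of $\{v\}$.

Start from the model with uniform observed tables. Apply Lemma 3(a) with a common strength $\lambda$ to the distinct singleton patterns in $w$. The resulting model has $Q_w[R]=\prod_{v\in R}(u_v+\lambda\phi_v)$. Now apply Lemma 3(b) to $D$, with $f=\prod_{v\in D}\phi_v$ and with $L$ as in Corollary 1. The coefficient of $\epsilon$ in (2) is

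$$\sum_B\ \sum_{\mathbf Y_w^*\setminus\mathbf Y_w}\ \prod_{v\in B}\phi_v\prod_{v\in\mathbf Y_w^*\setminus B}(u_v+\lambda\phi_v), \tag{7}$$

where $B$ ranges over the copies of $D$ in $\mathbf Y^*_w$ that are unmasked in $\mathbf Y^*_w$. The set $D$ is one of them, since it is a maximal connected subset.

Evaluate (7) at the reference values of the outcomes, and at any value of the last selector. Every $B$ contributes the same amount, $\sum\prod_{v\in\mathbf Y_w^*}\phi_v$, to the coefficient of $\lambda^{|\mathbf Y^*_w|-|D|}$. Every summed variable belongs to $\operatorname{pa}(v)$ for some $v\in\mathbf Y_w^*$, so only its reference value survives. The amount is therefore a product of values of the $d_v$, which is nonzero.

Hence (7) is nonzero for some small $\lambda$, and a small $\epsilon$ changes $p_w(\mathbf Y(\mathbf a))$. By Corollary 1, condition 2 fails, and under Assumption 1 so does condition 3.

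For decidability, we use a finite-state argument, in the spirit of the one given by Jahn et al. (2025) for periodic graphs. A language of finite words defined in monadic second-order logic is effectively regular (Büchi, 1960). Encode a path, a vertex set and an interval of slices as a word over a finite alphabet. A vertex set is a finite tuple of sets of positions, one for each variable name. Edges of the unrolled DAG and control edges are first-order definable. Reachability is definable by quantifying over sets, and hence so are hidden ancestors, connectedness, windows, hedges and the districts of $\mathbf Y_w^*$.

Erasing the letters outside the window preserves regularity. Thus the visible patterns, and the patterns of districts of the sets $\mathbf Y^*_w$, form two effectively regular languages. Inclusion between them is decidable. $\square$

### Proof of Theorem 2

Conditions 2 and 3 are equivalent for every choice of state spaces, by Theorem 1, and they imply condition 1. Suppose that a district $D$ of $\mathbf Y_w^*$ has a pattern that is not visible.

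*The construction.* For each non-selector $z\in\mathbf Y^*_w$, choose a child $\sigma(z)\in\mathbf Y_w^*$. Let $K$ be the closure of $D$ under $\sigma$. The last vertex of $K$, in a slice-by-slice topological order, is a selector $S$. By sensitivity, we can choose $\pi$ and a zero-sum function $d_S$ with

$$\Delta=\sum_e d_S(e)W_\pi(e)\ne0 .$$

For every other selector $r\in K$, choose a zero-sum function $d_r$ that equals one at its pinned value.

Give every untreated observed non-selector the state space $\{\pm1\}^K$, and write $x_v^{(z)}$ for coordinate $z$ of $x_v$. Start from the model in which non-selectors are uniform and selectors follow $\pi$. For $r\in K$, define

$$\phi_r=b_r(x_r)\prod_{z\in K:\,\sigma(z)=r}x_z^{(z)},$$

where $b_r=d_r$ for selectors and $b_r=u_rx_r^{(r)}$ otherwise. Apply Lemma 3(a) with the function $\phi_r$ and a separate strength $\lambda_r$ for each $r\in K\setminus D$. Then apply Lemma 3(b) with $f=\prod_{r\in D}\phi_r$ and $L=m$. By Corollary 1, the observed law does not depend on $\epsilon$.

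*Convergence.* Expand the interventional mean cost in $\lambda$ and $\epsilon$. Each $|\phi_r|$ is at most a constant times the starting table, and a path $w'$ contains $O(|w'|)$ placements. If all strengths have absolute value at most $\delta$, the terms of a complete path $w'$ have total absolute value at most

$$\kappa|w'|\,\pi(w')(1+\kappa\delta)^{\kappa|w'|}$$

for a constant $\kappa$. The duration has a geometrically decaying tail under $\pi$, so the series converges absolutely for small $\delta$. It suffices to show that the coefficient of $\epsilon\prod_r\lambda_r$ is nonzero.

*The coefficient.* A contributing term chooses a complete path, a copy of $D$ that is unmasked among the untreated vertices, and one position for each $\phi_r$ with $r\in K\setminus D$. For each non-selector $z\in K$, the coordinate label $z$ occurs in exactly two factors, $\phi_z$ and $\phi_{\sigma(z)}$. The sum over non-selector values vanishes unless both factors refer to the same vertex. So $z$ and $\sigma(z)$ must be shifted equally in time. Every vertex of $K$ is reached from $D$ by $\sigma$, and hence all of $K$ has one shift. In that case the sum over non-selector values is one.

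The window of $\sigma(z)$ starts at most one slice after $z$. The windows of $D$ and of the vertices of $K\setminus D$ therefore form an interval, on which the path agrees with the shifted $w$. Thus each selector of $K$ other than $S$ contributes one. Summing the cost over all continuations from $S$ gives $\Delta$, because $d_S$ annihilates the cost already incurred.

The coefficient is therefore $\Delta$ times a sum of positive products of $\pi$-probabilities, indexed by the admissible prefixes that end at the copy of $S$. The prefix of $w$ itself is admissible. Indeed, a hedge over $D$ that avoids $\mathbf A_w$ would lie in $\mathbf Y^*_w$, contradicting the maximality of $D$. So the coefficient is nonzero, and condition 1 fails. $\square$

### Proof of Theorem 3

The reduced denominator of $\Psi$ divides the original one, so it vanishes in no model. Sufficiency then follows from Lemma 1 and the first expression in (3).

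For necessity, let $\mathcal P$ be the finite set of patterns in paths of length at most $n$, with $n$ large enough to cover $\Psi$. Put $\Theta=\bigoplus_{C\in\mathcal P}\mathcal L_C$.

*Product functions span $\mathcal L_C$.* They belong to $\mathcal L_C$, because a sink enters only its own factor. Given a configuration $y$ and values $y_v'\ne y_v$, take

$$\phi_v=\big(\mathbb 1\{x_v=y_v\}-\mathbb 1\{x_v=y'_v\}\big)\prod_{z\in\operatorname{pa}(v)}\mathbb 1\{x_z=y_z\}.$$

Every non-sink of $C$ is a pinned selector or lies in $\operatorname{pa}(C)$. The product therefore consists of a difference of indicators at each sink and one indicator at each other unpinned variable. Such products span $\mathcal L_C$.

*Models fill an open subset of $\Theta$.* Apply Lemma 3(a) to the uniform model, using a basis of product functions for each $\mathcal L_C$. Let $\kappa_C\in\mathcal L_C$ be the combination of that basis with the strengths as coefficients. By (3) and (4), $\theta_C$ equals $\kappa_C$ plus a polynomial in the $\kappa_B$ with $|B|<|C|$. This triangular map has an invertible Jacobian, so its image contains an open set.

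*Unobservable directions.* Suppose that follow-up $N$ identifies the estimand. Enlarge $N$ so that each visible pattern in $\mathcal P$ has an intrinsic copy in a path of length at most $N$, and put $L=N$. If instead Assumption 1 holds and the estimand is identified, put $L=m$.

Fix a model $M$, a pattern $C\in\mathcal P$ that is not visible, and a product function $f$ on $C$. By Corollary 1 and Lemma 1, the perturbation (5) preserves $\Psi$ and all visible coordinates in $\Theta$. Its derivative at $\epsilon=0$ has component $f$ in $\mathcal L_C$, since $C$ is unmasked in itself. It has component zero at every other pattern $B$ with $|B|\le|C|$, since $B$ contains no copy of $C$.

By downward induction on $|C|$, these derivatives span the sum of the spaces $\mathcal L_C$ over all patterns in $\mathcal P$ that are not visible. So the partial derivatives of $\Psi$ in those coordinates vanish at every model. They vanish on an open set, and hence identically. $\square$

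### Proof of Theorem 4

Let $\mathbf S_R$ be the set of selectors in $R$. The kernels of $M_\beta$ are

$$Q^\beta_w[R]=\sum_{B\subseteq\mathbf S_R}\beta^{|\mathbf S_R\setminus B|}(1-\beta)^{|B|}\,\mathbb 1\{x_B\text{ is default}\}\,Q_w[R\setminus B]. \tag{8}$$

*Analyticity.* Let $\eta>0$ be a lower bound for the selector table entries of $M$. Let $\beta$ be a complex number within distance $\delta$ of $[0,1]$. For each parent configuration, the absolute values of the modified selector table sum to a number in $[1,1+2\delta]$. The default entry has absolute value at least $\eta-\delta$. For small $\delta$, normalizing these absolute values gives a process that takes each default with probability at least $\eta/2$.

The total absolute mass of trajectories of duration $n$ is thus $O((1+2\delta)^n\rho^n)$, where $\rho<1$ does not depend on $\delta$. So the series for each expectation converges uniformly near $[0,1]$, and $\psi(M_\beta)$ is analytic there.

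A complete path with $r$ non-default choices has length at most $(r+1)m$. By (8), its probability is divisible by $\beta^r$. Each Taylor coefficient at zero is therefore a polynomial in finitely many kernel entries.

*Equivalent models stay equivalent.* By hypothesis, a district $D$ of $\mathbf V_w$ contains at most one selector, which is then a sink of $D$. Districts of $\mathbf V_w$ are intrinsic. By Lemma 1 and (1), $Q_w[\mathbf V_w\setminus B]$ is therefore identified for every set $B$ of selectors. By (8), if $M$ and $M'$ have the same observed law, so do $M_\beta$ and $M'_\beta$.

Take such a pair $M,M'$. If $\psi$ is identified, then $\psi(M_\beta)=\psi(M'_\beta)$ on $(0,1]$, so all Taylor coefficients agree. Conversely, if all coefficients agree, analytic continuation to $\beta=1$ gives $\psi(M)=\psi(M')$. Thus $\psi$ is identified if and only if every $\psi_r$ is, and Theorem 3 applies. $\square$

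### Proof of Proposition 1

Every copy of the pattern lies in the bidirected path

$$Y\leftrightarrow Z_n'\leftrightarrow\cdots\leftrightarrow Z_1'\leftrightarrow Z_1\leftrightarrow\cdots\leftrightarrow Z_n\leftrightarrow A .$$

Each vertex other than $Y$ has a child in this set. The set is a hedge, so the pattern is not visible. Since the selectors are parentless, its kernel is

$$Q[Y]=\sum_{h'}p(h')k_Y(y\mid a,h')=p(Y(a)=y\mid T=3),$$

where $p(h')$ is the table of $H'$ on the self-loop.

Let $p_n$ be the law conditional on $n$ visits to $s^1$. Given their initial values, $(Z_t,H_t)$ and $(Z'_t,H'_t)$ evolve as independent Markov chains. From any value, the first moves to $(z,h)$ with probability at least a positive constant times $p(h)$, and likewise for the second. Both chains therefore forget their initial values, and their joint law converges to a product.

In this limit, $A$ is independent of $H'$ given $Z'$. Positivity keeps $p_n(a,Z_n'=z')$ bounded away from zero. Hence

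$$Q[Y]=\lim_{n\to\infty}\sum_{z'}p_n(Z'_n=z')\,p_n(y\mid a,Z_n'=z'),$$

which is a function of the observed law. $\square$
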